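# Minimum Energy for Distributed Sensing of a Random Sample over a Non-Coherent Multiple-Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random sample is observed in noise of relative variance $\sigma^2$ by $M$ sensors. They share a Gaussian multiple-access channel with unknown, independent phases on every symbol, perfect feedback and unlimited dimensions. We bound the least total average energy, in units of $N_0$, that attains a small mean-square error $D=e^{-2R}$. All constants are independent of $M$ and $\sigma$. For uniform or Gaussian statistics with $\sigma^2\le D/2$, the minimum is $R+\log R+(\log\log R)^2/(4\log 2)+O(\log\log R)$. This closes the factor-two gap between the bounds of Ünsal and Knopp and identifies the cost of the unknown phase. For uniform statistics the minimum is $R+\Theta(\log R)$ whenever $D\ge144\sigma^2/M^2$, which is the whole feasible range up to a constant factor. For Gaussian statistics, with $D$ at least twice the centralized error, it has the order of $R+\sigma^2/\big(D\log(eMD/\sigma^2)\big)$. The lower bounds hold for arbitrary feedback strategies.

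## I. Introduction

This paper asks how much energy a network of sensors needs to convey one noisy sample when the carriers are not synchronized. The model is that of Ünsal and Knopp [1]. It describes sporadic reporting over a broadband link, where channel dimensions and feedback are available but coding across samples is not.

For total energy $\mathcal E$, the cut-set bound of [1] decays as $e^{-2\mathcal E/N_0}$ when the observations are highly correlated. The two-round protocol of [1] achieves the exponent of $e^{-\mathcal E/N_0}$ in that regime, for uniform sources, and has an error floor of order $\sigma^2/M$. That paper leaves the factor two unresolved. It also asks for lower bounds that do not give the phases to the receiver, in order to learn how the size of the network affects energy efficiency.

Our main results address both questions. Put $N_0=1$ and $R=\frac12\log(1/D)$, and let $D$ be below an absolute constant.

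1. For both source distributions, every scheme needs energy at least
$$R+\log R+\frac{(\log\log R)^2}{4\log2}-O(\log\log R).$$
This is attained within $O(\log\log R)$ when $\sigma^2\le D/2$. The optimal distortion in that regime is therefore $\mathcal E^{2+o(1)}e^{-2\mathcal E}$.
2. For uniform statistics, energy $R+5\log R$ suffices for all $D\ge144\sigma^2/M^2$. In a large network the optimal exponent thus needs no high correlation, and the floor is of order $\sigma^2/M^2$.
3. For Gaussian statistics and $D\ge2\sigma^2/(\sigma^2+M)$, the minimum energy is within constant factors of
$$R+\frac{\sigma^2/D}{\log(eMD/\sigma^2)}.$$
In this range the bound of [1] requires only $O(R)$, which can be exponentially smaller.

The schemes use many dimensions and many rounds of feedback. We make no claim about two-round protocols or moderate energies.

With respect to single-sensor systems, the bound $\mathcal E\ge R$ for a Gaussian sample is due to Goblick [2], and feedback attains it on a coherent channel [3]. Coherent energy-limited feedback codes are studied further in [4], [5]. For long messages an unknown phase costs nothing to first order [6], and the second-order cost of Rayleigh fading without feedback is found in [7]. Non-coherent protocols for one and two sources appear in [8], and converses without feedback in [9].

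For networks, coherent superposition is treated in [10], [11]. The closest non-coherent work is that of Anandkumar, Tong and Swami [12]. Within the class of type-based random access schemes, they show that a finite number of simultaneous transmissions is best. Our Gaussian lower bound covers all schemes. The matching protocol combines their observation with censoring, which is used for detection in [13].

Several tools are borrowed. Martingale converses for feedback go back to Burnashev [14], and on-off correction signals are in the spirit of [15], [4], [1]. Letting the most informative sensor speak first is the ordering idea of [16]. The factorization of likelihoods across terminals is standard in communication complexity [17]. It fails on a multiple-access channel, and our main step in the Gaussian case is to show that random phases restore it approximately for pairs of sensors.

Section II describes the model and Section III gives the lower bounds. Sections IV–VI present the achievable schemes, Section VII treats vector samples, and Section VIII concludes. The longer derivations are in the Appendix.

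## II. Model description

Let $U,U_1',\dots,U_M'$ be independent. Either all are $\mathcal N(0,1)$ (the Gaussian case) or all are uniform on $(-\sqrt3,\sqrt3)$ (the uniform case). For $0<\rho<1$, sensor $j$ observes $V_j=\rho U+\sqrt{1-\rho^2}\,U_j'$, or equivalently
$$W_j=V_j/\rho=U+\sigma U_j',\qquad \sigma^2=(1-\rho^2)/\rho^2 .$$
In slot $i=1,\dots,N$ it sends a function $X_{ij}$ of $(W_j,Y_1,\dots,Y_{i-1})$, and the receiver observes
$$Y_i=\sum_{j=1}^M X_{ij}e^{\mathrm i\phi_{ij}}+Z_i. \tag{1}$$
The phases are i.i.d. uniform and unknown to all terminals. The $Z_i$ are i.i.d. $\mathcal{CN}(0,1)$, so energy is measured in units of $N_0$. The receiver forms $\hat U$ from $\mathbf Y=(Y_1,\dots,Y_N)$.

Write $\mathcal E_j=\sum_i\mathbb E|X_{ij}|^2$ and $\mathcal E=\sum_j\mathcal E_j$. Let $\mathcal E^*(D)$ be the infimum of $\mathcal E$ over all finite $N$ and all schemes with $\mathbb E(U-\hat U)^2\le D$.

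The outputs of silent slots give all terminals common randomness at no cost. Using it to permute the roles of the sensors makes every $\mathcal E_j$ equal to $\mathcal E/M$. Our results therefore also hold under the equal per-sensor constraints of [1].

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. **Throughout, $D\le D_0$ for a small absolute constant $D_0$.** We use
$$R=\tfrac12\log\tfrac1D,\qquad q=\frac{\sigma^2}{D},\qquad D_{\rm lin}=\frac{\sigma^2}{\sigma^2+M},\qquad F(x)=x+\log x+\frac{(\log\log x)^2}{4\log2}.$$
Here $D_{\rm lin}$ is the error of the best linear estimate from all the $W_j$. In the Gaussian case no scheme goes below it. Note that $D\ge2D_{\rm lin}$ implies $q\le M$.

Some schemes clip their estimate to $[-1/D,1/D]$. This cannot increase the error when $|U|\le1/D$. The event $|U|>1/D$ then contributes at most $4D^2\,\mathbb EU^4\le12D^2$ to the distortion.

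## III. Lower bounds on the estimation of $U$

### A. Bound for both distributions

**Theorem 1.** *In both cases, for all $M$ and $\rho$,*
$$\mathcal E^*(D)\ge F(R)-C\log\log R .$$

The log-likelihood ratio of a pulse with energy $A$ and uniform phase, against silence, is
$$\ell_A(y)=-A+\log I_0(2\sqrt A\,|y|).$$
When the pulse is present, it is distributed as $\Delta_A=\ell_A(\sqrt A+Z)$ with $Z\sim\mathcal{CN}(0,1)$.

For real $b$, put $g_b(x)=F(x)-x+b\log\log x$ for $x\ge x_b$, and $g_b(x)=g_b(x_b)$ for $x<x_b$. We take $x_b$ so large that on $[x_b,\infty)$ the function $g_b$ is increasing and concave, with $0\le g_b\le2\log x$ and $g_b'\le2/x$. Define
$$f_b(x)=x_++g_b(x),\qquad \Gamma_b(x,A)=A+\mathbb Ef_b(x-\Delta_A)-f_b(x).$$
The following lemma, proved in Appendix I, serves both the converse and the schemes.

**Lemma 1.** *There are constants $b_-,b_+,x_*$ such that, for all $x\ge x_*$,*
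$$\Gamma_{b_-}(x,A)\ge0\ \text{ for every }A\ge0,\qquad \Gamma_{b_+}\big(x,\;x-2\sqrt{x\log x}\big)\le0,$$
*and $x-2\sqrt{x\log x}\ge1$.*

*Proof of Theorem 1.* Let $A_i=|\sum_jX_{ij}e^{\mathrm i\phi_{ij}}|^2$, so that $\sum_i\mathbb EA_i=\mathcal E$. Given the sources, the past and $A_i$, the sum in (1) has a uniform phase. Hence $\ell_{A_i}(Y_i)$ is conditionally distributed as $\Delta_{A_i}$. Put
$$d_n=R-\sum_{i\le n}\ell_{A_i}(Y_i).$$

Let $\tilde P$ be the law under which each $A_i$ is generated from the sources and past outputs as before, but $Y_i$ is pure noise. The true law has density $e^{R-d_N}$ with respect to $\tilde P$. Under $\tilde P$ the estimate is independent of $U$, whose density is at most $1/2$. For $s\ge0$ and $\delta=e^{-R+s/3}$,
$$P(d_N\ge s)\le P(|U-\hat U|>\delta)+e^{R-s}\tilde P(|U-\hat U|\le\delta)\le\frac D{\delta^2}+e^{R-s}\delta=2e^{-2s/3}. \tag{2}$$
Thus $\mathbb E(d_N)_+\le3$.

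Let $f=f_{b_-}$. Let $\tau$ be the first $n$ with $d_n<x_*$, or $N$ if there is none. By Lemma 1, $f(d_{n\wedge\tau})+\sum_{i\le n\wedge\tau}A_i$ is a submartingale. The function $f$ is nonnegative, nondecreasing and at most $C(1+x_+)$. Therefore
$$f(R)\le\mathcal E+\mathbb Ef(d_\tau)\le\mathcal E+f(x_*)+\mathbb Ef(d_N)\le\mathcal E+C.\qquad\blacksquare$$

### B. Bound for Gaussian sources

The next result limits how much of a sum can be learned over the channel (1). It is proved in Appendix II.

**Proposition 1.** *Let the sensors hold independent data $\xi_1,\dots,\xi_M$, and let $h_j=h_j(\xi_j)$ satisfy $\mathbb Eh_j=0$ and $|h_j|\le1$. Every feedback strategy with total average energy $\mathcal E$ satisfies*
$$\mathbb E\Big[\Big(\mathbb E\Big[\sum_jh_j\,\Big|\,\mathbf Y\Big]\Big)^2\Big]\le C\mathcal E .$$

The constant depends on neither $M$ nor $N$. On a coherent channel the left side can be of order $M$ at unit energy.

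**Theorem 2.** *In the Gaussian case, if $q\le M$, then*
$$\mathcal E^*(D)\ge c\,\frac{q}{\log(eM/q)}.$$

*Proof.* Let $S=\sum_jU_j'$ and $J=\mathbb E\big[(\mathbb E[S\mid U,\mathbf Y])^2\big]$. The Gaussian variable $U-S/\sigma$ is uncorrelated with every $W_j$, so it is independent of $\mathbf Y$. By Cauchy–Schwarz and $\mathbb E[US]=0$,
$$1=\mathbb E[(U-\hat U)(U-S/\sigma)]=\mathbb E\big[(U-\hat U)(U-\mathbb E[S\mid U,\mathbf Y]/\sigma)\big]\le\sqrt{D(1+J/\sigma^2)} .$$
This is the Van Trees inequality [18] for our model. It gives $J\ge q(1-D)\ge q/2$.

Split each $U_j'$ into its value clipped to $[-t,t]$ and a remainder. The remainders are independent and centered, with variance $\mathbb E(|U_j'|-t)_+^2\le e^{-t^2/2}$. Conditionally on $U$, apply Proposition 1 with $\xi_j=U_j'$ to the clipped values divided by $t$. Averaging over $U$ gives
$$J\le Ct^2\mathcal E+2Me^{-t^2/2}.$$
For $t^2=2\log(8M/q)$ the last term is $q/4$, and the theorem follows. $\blacksquare$

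## IV. Achievable scheme for highly correlated sources

**Theorem 3.** *In both cases, if $D\ge2D_{\rm lin}$, then*
$$\mathcal E^*(D)\le F(R)+C\log\log R+Cq .$$

The hypothesis holds whenever $\sigma^2\le D/2$. Together with Theorem 1, this gives $\mathcal E^*(D)=F(R)+O(\log\log R)$ whenever $D\ge2D_{\rm lin}$ and $q$ is bounded. Bounded $q$ is the high-correlation regime of [1].

The data phase uses a *sequential test with threshold $x$*. All terminals track a deficit $d$, initially $x$. The nominal energy of the next slot is $A=d-2\sqrt{d\log d}$ until the deficit first falls below $x_*$, and $A=1$ from then on. After each slot, $\ell_A(Y)$ is subtracted from $d$. The test accepts as soon as $d\le0$.

**Lemma 2.** *Let $x\ge x_*$. If nobody transmits, the test accepts with probability at most $e^{-x}$. If exactly one sensor transmits the nominal energies, the test accepts almost surely, with expected energy at most $F(x)+C\log\log x$.*

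**Lemma 3.** *For every $\eta>0$, one sensor can send each of the following in a fixed finite number of slots, with error probability at most $\eta$:*

- *(a) a bit, with expected energy at most $C$;*
- *(b) an integer $z$ from a given finite range, with expected energy at most $C(1+|z|)$;*
- *(c) one of $n\ge e^{x_*}$ messages, with expected energy at most $F(\log n)+C\log\log\log n$.*

Both lemmas are proved in Appendix III. The energy bounds do not depend on $\eta$.

*Proof of Theorem 3.* Let $k=\min(M,\lceil2q\rceil)$ and $\delta=\max(\sigma,\sqrt D)$. Then $k\ge\max(q,1)$ and $\sigma^2/(\sigma^2+k)\le D/2$. We first assume that all messages arrive correctly.

1. If $\sigma\ge1$, set $r=0$. Otherwise sensor 1 sends $\lfloor W_1\rfloor$ and the position of the fractional part of $W_1$ among $\lceil e^R\rceil$ equal cells. This gives all terminals a reference $r$ with $|r-W_1|\le\sqrt D$. The cost is at most $F(R)+C\log\log R$.
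2. Each sensor $j\le k$ sends the integer $z_j$ nearest to $(W_j-r)/\delta+\zeta_j$. The $\zeta_j$ are independent common dithers, uniform on $(-\frac12,\frac12)$. Since $\mathbb E|z_j|\le C$, the cost is at most $Ck\le C(1+q)$.
3. The receiver averages the values $r+\delta(z_j-\zeta_j)$, multiplies by $k/(k+\sigma^2)$ and clips.

Each value in step 3 equals $W_j$ plus a centered error of variance $\delta^2/12$. These errors are independent of each other and of the sources. The distortion is therefore at most
$$\frac D2+\frac{\delta^2}{12k}+12D^2\le\frac{7D}{12}+12D^2<D .$$

To obtain a finite scheme, replace integers outside $[-T,T]$ by $0$ and use Lemma 3. Let $\eta\to0$ and then $T\to\infty$. The probability of any failure tends to zero, and so does its contribution to the distortion, because the estimate is clipped. A failure in step 1 has probability at most $2\eta+C/T^2$ and leads to expected energy at most $CkT$ in step 2. Its contribution to the energy also vanishes. $\blacksquare$

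## V. Achievable scheme for a network with uniform sources

**Theorem 4.** *In the uniform case, if $D\ge144\sigma^2/M^2$, then*
$$R+\log R\le\mathcal E^*(D)\le R+5\log R .$$
*If $D<\sigma^2/(16M^2)$, no scheme attains $D$.*

The lower bound on the energy follows from Theorem 1. For the scheme, put $a=2\sqrt3\sigma$ and $L_j=W_j-a/2$. Sensor $j$ knows that $L_j\le U\le L_j+a$. The protocol lets the sensor with the largest $L_j$ transmit, while the others object if the receiver's decision is impossible. Objections use the following control signal, constructed in Appendix III.

**Lemma 4 (alarm).** *For each $h\ge1$ there is a fixed-length procedure by which an unknown set of $k\ge0$ sensors raises an alarm. The receiver decides whether $k\ge1$ with error probability at most $e^{-h}$. The expected energy is zero if $k=0$, and at most $C(h+ke^{-h})$ otherwise.*

Use $m=\lceil12\sigma/\sqrt D\rceil\le M$ sensors and take $h=10R$. Divide $[-\sqrt3,\sqrt3)$ into $n=\lceil R^2e^R\rceil$ cells of width $w=2\sqrt3/n$. Sensor $j$ *occupies* the cell containing $L_j$, if there is one. The cells $[u,u+w)$ are visited from the highest to the lowest, each in three phases.

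1. **Data.** The occupants transmit the nominal energies of a sequential test with threshold $x=\log(nR)$. The test is abandoned if its total nominal energy would exceed $R^2$. It is also abandoned after a fixed number of slots, chosen so that a single occupant needs more with probability at most $1/R$.
2. **Objection.** If the test accepts, the sensors with $L_j+a<u$ raise an alarm. If no alarm is detected, the protocol stops with $\hat U=u$.
3. **Retransmission.** If the protocol has not stopped, the occupants raise an alarm. If it is detected, the protocol stops with $\hat U=u$.

If all cells are passed, $\hat U=-\sqrt3$. The distortion, the average energy and the last assertion of the theorem are derived in Appendix IV.

## VI. Achievable scheme for a network with Gaussian sources

**Theorem 5.** *In the Gaussian case, let $D\ge2D_{\rm lin}$ and $Q=q/\log(eM/q)$. Then*
$$c(R+Q)\le\mathcal E^*(D)\le C(R+Q).$$

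Thus, while $Q$ dominates, a larger network lowers the total energy, but only logarithmically. For comparison, the sum rate of the Gaussian CEO problem is at least $q(1-D)/2$ nats [19]. When $R\ll q\ll M$, the minimum energy is of smaller order than one unit per nat of that rate.

The lower bound follows from Theorems 1 and 2. For the upper bound, let $n=\lceil C_1(R+Q)\rceil$, where $C_1$ is a large absolute constant. If $q\le50n$, Theorem 3 suffices.

Otherwise, form $n$ disjoint groups of
$$m=\lfloor\min(M/n,e^q)\rfloor\ge50$$
sensors each. Let $\bar\Phi$ be the standard normal tail. Define $t$ by $m\bar\Phi(t)=1$, and put $w=\sigma/t$. The protocol scans the levels
$$u_l=1/D+1/w-lw,\qquad l=0,\dots,L,$$
where $L$ is the first index with $u_L\le-1/D-2w$.

At level $l$, each group has one slot. Every sensor with $W_j>u_l+\sigma t$ sends its own fresh $\mathcal{CN}(0,1)$ symbol, drawn from the common randomness, in the slot of its group. With $k$ active sensors the output is $\mathcal{CN}(0,1+k)$. Let $B_l$ be the fraction of the $n$ slots in which $|Y|^2>1$.

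Put $s_l=(U-u_l)/w$ and
$$\lambda(s)=m\bar\Phi(t-s/t),\qquad p(s)=\mathbb E\,e^{-1/(1+k)},\quad k\sim\mathrm{Bin}(m,\lambda(s)/m). \tag{3}$$
Given $U$, the variable $nB_l$ is $\mathrm{Bin}(n,p(s_l))$.

The protocol stops at the first level with $B_l\ge p(0)$. The receiver finds the $\hat s\in[-1,2]$ for which $p(\hat s)$ is closest to $B_l$, and outputs $u_l+w\hat s$, clipped. If no level stops, it outputs $0$. Appendix V shows that the distortion is at most $D$ and the average energy is at most $Cn$.

## VII. Adaptation to vector sources

Let the source and the observation noises have a fixed number $K$ of i.i.d. coordinates. Let $D$ be the distortion per coordinate and $\mathcal E$ the energy for the whole vector. With $c,C,D_0$ depending on $K$, the results extend as follows.

- Theorem 1 holds with $F(KR)$. Start the deficit at $KR$ and use a cube of half-width $\delta=e^{-R+s/(K+2)}$ in (2). The bound there becomes $(K+1)e^{-2s/(K+2)}$.
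- Theorem 3 holds with $F(KR)$. Sensor 1 sends its $K$ fractional parts as one message.
- Theorem 2 is unchanged. Condition on the whole source vector and apply the proof to a coordinate with distortion at most $D$.
- Running the schemes on each coordinate gives $\mathcal E^*(D)=KR+\Theta(\log R)$ in the range $D\ge144\sigma^2/M^2$ of Theorem 4, and leaves Theorem 5 unchanged.

## VIII. Conclusion

With unrestricted feedback and dimensions, the exponent of the lower bound in [1] is attained at high correlation, and the unknown phase costs an additional $(1+o(1))\log R$. For uniform observations the same exponent holds down to a constant multiple of the centralized error. For Gaussian observations, averaging out the sensing noise requires energy of order $q/\log(eM/q)$. The constant in that term remains open, as do the coefficient of $\log R$ in Theorem 4 and the best performance with a bounded number of rounds.

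## IX. Appendix

### Appendix I – Proof of Lemma 1

Let $\psi(A)=A-\mathbb E\Delta_A$ and $G=\sqrt2\,\mathrm{Re}\,Z\sim\mathcal N(0,1)$.

**One pulse.** We first show that, for $A\ge1$,
$$\Delta_A=A-\tfrac12\log A+\sqrt{2A}\,G+\theta,\qquad|\theta|\le C(1+|Z|^2). \tag{4}$$
Let $s=2\sqrt A\,|\sqrt A+Z|$. We use $\log I_0(s)=s-\frac12\log(1+s)+O(1)$, which holds uniformly in $s\ge0$. Since $2\sqrt A(\sqrt A+\mathrm{Re}\,Z)\le s\le A+|\sqrt A+Z|^2$,
$$0\le s-2A-\sqrt{2A}\,G\le|Z|^2 .$$
Next, $1+s\le A(3+2|Z|)$. If $|Z|\le\sqrt A/2$ then $s\ge A$, and otherwise $\log A\le4|Z|^2$. Hence $|\log(1+s)-\log A|\le C(1+|Z|^2)$, which proves (4). In particular, $\psi(A)=\frac12\log A+O(1)$ for $A\ge1$.

For $A\le1$, the inequality $1\le I_0(s)\le e^{s^2/4}$ gives
$$-A\le\Delta_A\le-A+A|\sqrt A+Z|^2,$$
so $\psi(A)\ge A-A^2$. Moreover, $\psi(A)$ is the mutual information between the phase of the pulse and the output. It is therefore continuous, and positive for $A>0$. Altogether, for all $A\ge0$,
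$$\mathbb E|\Delta_A|\le CA,\qquad\mathrm{Var}\,\Delta_A\le CA,\qquad\psi(A)\ge c\log(1+A). \tag{5}$$

**The drift.** Below, $C$ does not depend on $b$, and $x$ is large in terms of $b$. Write $g=g_b$, $\Delta=\Delta_A$ and $r=\sqrt{x\log x}$. By definition,
$$\Gamma_b(x,A)=\psi(A)+\mathbb E(\Delta-x)_++\mathbb Eg(x-\Delta)-g(x). \tag{6}$$
For fixed $a>0$ we have
$$\log(ar)=\tfrac12\log x+\tfrac12\log\log x+\log a,\qquad \log\log(ar)=\log\log x-\log2+O\Big(\frac{\log\log x}{\log x}\Big).$$
The coefficient $1/(4\log2)$ in $F$ makes the terms in $\log\log x$ cancel, and
$$g(ar)-g(x)+\tfrac12\log x=\log a+\tfrac14\log2-b\log2+o(1). \tag{7}$$

For the first inequality of the lemma we distinguish three cases.

*Case $A\le x/2$.* We have
$$g(x)-g(x-\Delta)\le 8|\Delta|/x+2\log x\cdot\mathbf 1\{\Delta>3x/4\}.$$
Since $\mathbb E\Delta\le x/2$, (5) and Chebyshev's inequality bound the expectation by $CA/x$. By concavity, $\psi(A)\ge cA\log(1+x)/x$. Hence $\Gamma_b\ge0$.

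*Case $x/2<A\le x-r/2$.* Chebyshev's inequality gives $P(x-\Delta<r/4)\le C/\log x$, so $\mathbb Eg(x-\Delta)\ge g(r/4)-C$. Also $\psi(A)\ge\frac12\log x-C$. By (7), $\Gamma_b\ge-b\log2-C$. This is nonnegative for a sufficiently negative $b=b_-$.

*Case $A>x-r/2$.* The function $A-\frac12\log A$ increases for $A\ge1$, and $2A\ge x$. So (4) gives
$$\mathbb E(\Delta-x)_+\ge\sqrt x\;\mathbb E\big(G-\tfrac12\sqrt{\log x}\big)_+-\tfrac12\log x-C=x^{3/8-o(1)} .$$
This exceeds $g(x)$, and the other terms of (6) are nonnegative.

For the second inequality, let $A=x-2r$. By (4),
$$\mathbb E(\Delta-x)_+\le\sqrt{2x}\;\mathbb E\big(G-\sqrt{2\log x}\big)_++C\le C .$$
Therefore $\mathbb E\max(x-\Delta,x_b)\le x_b+2r+\psi(A)+C\le3r$. Jensen's inequality on $[x_b,\infty)$ gives $\mathbb Eg(x-\Delta)\le g(3r)$. Now (6) and (7) give $\Gamma_b\le C-b\log2$, which is nonpositive for a large $b=b_+$. Finally, choose $x_*$ large enough for both values of $b$. $\blacksquare$

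### Appendix II – Proof of Proposition 1

Fix background energies $\varepsilon_l$, and put $e_l=\min(\varepsilon_l,1)$ and $P=\sum_le_l$. Let $p_0$ be the density of $Z+\sum_l\sqrt{\varepsilon_l}e^{\mathrm i\phi_l}$. Let $\mu_\alpha$ be the uniform law on the circle of radius $\sqrt\alpha$. Write $p_\alpha=p_0*\mu_\alpha$ and $p_{\alpha\beta}=p_0*\mu_\alpha*\mu_\beta$.

**Lemma 5.** *For $\alpha,\beta\in[0,1]$,*
$$\|p_\alpha-p_0\|_1\le C\alpha,\qquad\Big\|p_{\alpha\beta}-\frac{p_\alpha p_\beta}{p_0}\Big\|_1\le\frac{C\alpha\beta}{1+P}.$$

*Proof.* Identify $\mathbb C$ with $\mathbb R^2$ and discard the terms with $\varepsilon_l=0$.

*Step 1: Fisher information of the background.* Let $v\in\{\frac14,\frac12\}$ and $Z'=(Z_1',Z_2')\sim\mathcal{CN}(0,v)$. Let $\omega$ be the density of $S=Z'+\sum_l\sqrt{\varepsilon_l}e^{\mathrm i\phi_l}$. For a smooth test function $f$, integration by parts in $\phi_l$ gives
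$$\mathbb E[f(S)\cos\phi_l]=\frac{\sqrt{\varepsilon_l}}2\,\mathbb E\big[(1-\cos2\phi_l)\,\partial_1f(S)-\sin2\phi_l\,\partial_2f(S)\big].$$
Gaussian integration by parts in $Z'$ then yields $e_l\,\mathbb E\,\partial_1f(S)=\mathbb E[f(S)\Xi_l]$, where
$$\Xi_l=e_l\Big(\frac{2\cos\phi_l}{\sqrt{\varepsilon_l}}+\frac2v\big(Z_1'\cos2\phi_l+Z_2'\sin2\phi_l\big)\Big).$$
Also $\mathbb E\,\partial_1f(S)=\mathbb E[f(S)\Xi_0]$ with $\Xi_0=2Z_1'/v$. Summing these identities shows that
$$-\frac{\partial_1\omega}{\omega}(S)=\frac{\mathbb E[\Xi_0+\sum_l\Xi_l\mid S]}{1+P}.$$
Given $Z'$, the $\Xi_l$ with $l\ne0$ are independent and centered. All the terms are thus orthogonal, with $\mathbb E\,\Xi_l^2\le Ce_l$ and $\mathbb E\,\Xi_0^2\le C$. By rotation invariance,
$$\int\frac{|\nabla\omega|^2}{\omega}\le\frac C{1+P}. \tag{8}$$

*Step 2: one weak signal.* Let $\gamma$ be the $\mathcal{CN}(0,v)$ density and let $\zeta\sim\mu_\alpha$. Then $\mu_\alpha*\gamma-\gamma=\operatorname{div}\mathbf a$, where
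$$\mathbf a(z)=-\int_0^1\mathbb E[\zeta\,\gamma(z-s\zeta)]\,ds .$$
Since $\mathbb E\zeta=0$,
$$|\mathbf a(z)|\le\alpha\sup_{|y|\le1}|\nabla\gamma(z-y)|\le C\alpha e^{C|z|}\gamma(z).$$
For $\bar p=\gamma*\omega$ we have $(\mu_\alpha*\bar p-\bar p)(y)=\int\mathbf a(z)\cdot\nabla\omega(y-z)\,dz$. Apply Cauchy–Schwarz with the weight $\gamma(z)\omega(y-z)$ and integrate over $y$. With (8), this gives
$$\int\frac{(\mu_\alpha*\bar p-\bar p)^2}{\bar p}\le\int\frac{|\mathbf a|^2}\gamma\int\frac{|\nabla\omega|^2}\omega\le\frac{C\alpha^2}{1+P}. \tag{9}$$
The left side bounds $\|\mu_\alpha*\bar p-\bar p\|_1^2$. For $v=\frac12$ we have $\bar p=p_0$, which proves the first claim.

*Step 3: two weak signals.* Write
$$p_{\alpha\beta}-\frac{p_\alpha p_\beta}{p_0}=(p_{\alpha\beta}-p_\alpha-p_\beta+p_0)-\frac{(p_\alpha-p_0)(p_\beta-p_0)}{p_0}.$$
By (9) and Cauchy–Schwarz, the last term has norm at most $C\alpha\beta/(1+P)$.

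For the first term, split the background into two sets, each with $\sum e_l\ge(P-1)/2$, and give each set half of the noise. Then $p_0=p'*p''$, and the first term equals
$$(\mu_\alpha*p'-p')*(\mu_\beta*p''-p'').$$
Applying (9) with $v=\frac14$ to each factor gives the same bound. $\blacksquare$

We also need a stability property of conditional means. Let $\nu,\nu'$ be finite measures and let $|h|\le1$. Let $m,m'\in[-1,1]$ be the conditional means of $h$ under $\nu,\nu'$, given the same $\sigma$-field. With $\|\cdot\|$ the total variation norm,
$$\int|m-m'|\,d\nu=\int\operatorname{sgn}(m-m')\,(h-m')\,d(\nu-\nu')\le2\|\nu-\nu'\|. \tag{10}$$

*Proof of Proposition 1.* Put $\varepsilon_{ij}=|X_{ij}|^2$, $e_{ij}=\min(\varepsilon_{ij},1)$ and $P_i=\sum_je_{ij}$. Call sensor $j$ *hidden* if $\sum_i\varepsilon_{ij}\le1$, and *exposed* otherwise. This status is a function of $(\xi_j,\mathbf Y)$, and $P(j\text{ exposed})\le\mathcal E_j$.

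Let $\mathcal T$ consist of $\mathbf Y$, the set of exposed sensors and their data. Define
$$m_j=\mathbb E[h_j\mid\mathcal T,(\xi_l)_{l\ne j}].$$
Since $\mathbb E[m_j\mid\mathbf Y]=\mathbb E[h_j\mid\mathbf Y]$, Jensen's inequality reduces the proposition to $\mathbb E(\sum_jm_j)^2\le C\mathcal E$.

*Diagonal terms.* Condition on $(\xi_l)_{l\ne j}$. Let $\nu$ be the law of $(\xi_j,\mathbf Y)$ restricted to the event that $j$ is hidden. Let $\nu'$ be the unrestricted law when sensor $j$ is switched off. The conditional mean of $h_j$ given $\mathbf Y$ is $m_j$ under $\nu$ and zero under $\nu'$.

Switch the sensor off one slot at a time, starting from the last, and use the first bound of Lemma 5. That bound holds trivially for $\alpha>1$ as well. After averaging over the conditioning, $\|\nu-\nu'\|$ is at most $C\mathcal E_j+P(j\text{ exposed})$. By (10),
$$\mathbb Em_j^2\le P(j\text{ exposed})+\mathbb E[\,|m_j|;\ j\text{ hidden}]\le C\mathcal E_j. \tag{11}$$

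*Off-diagonal terms.* Let $j\ne k$. If $j$ is exposed, then $m_jm_k-h_jh_k=h_j(m_k-h_k)$. This integrates to zero over that event, by the definition of $m_k$. The same argument applies to the event that $j$ is hidden and $k$ is exposed. Since $\mathbb Eh_jh_k=0$,
$$\mathbb Em_jm_k=\mathbb E[m_jm_k-h_jh_k;\ j,k\text{ hidden}]. \tag{12}$$

Condition on $(\xi_l)_{l\ne j,k}$, and treat those sensors as the background in each slot. Let $\chi_i$ indicate that $j$ and $k$ have each spent at most $1$ through slot $i$. Let $\nu$ be the law of $(\xi_j,\xi_k,\mathbf Y)$ restricted to the event in (12). With respect to the laws of $\xi_j,\xi_k$ and Lebesgue measure, it has density
$$\prod_i\chi_i\,p_{\alpha_i\beta_i}(y_i),\qquad\alpha_i=\varepsilon_{ij},\quad\beta_i=\varepsilon_{ik}.$$
Under $\nu$, the variable $m_j$ is the conditional mean of $h_j$ given $(\xi_k,\mathbf Y)$, and symmetrically for $m_k$.

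Define $\nu'$ by replacing each $p_{\alpha_i\beta_i}$ with $p_{\alpha_i}p_{\beta_i}/p_0$. For fixed $\mathbf y$, its density is a function of $\xi_j$ times a function of $\xi_k$. The corresponding conditional means therefore satisfy $\int(m_j'm_k'-h_jh_k)\,d\nu'=0$. Using (10) for $j$ and for $k$,
$$\Big|\int(m_jm_k-h_jh_k)\,d\nu\Big|\le6\|\nu-\nu'\|.$$

By Lemma 5, the kernel $\chi_ip_{\alpha_i}p_{\beta_i}/p_0$ has mass at most $e^{C\alpha_i}$. Multiplied by $e^{-C\alpha_i}$, it is a sub-probability kernel. The indicators force $\sum_i\alpha_i\le1$, so the product of these kernels over any final segment of slots integrates to at most $e^C$. In particular, $\nu'$ is finite.

Expand $\nu-\nu'$ as a telescoping sum whose $i$th term has the true kernels before slot $i$ and the modified kernels after it. In slot $i$, apply Lemma 5 and $1+P_i\le3(1+P_i-e_{ij}-e_{ik})$. After averaging over the conditioning,
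$$|\mathbb Em_jm_k|\le C\sum_i\mathbb E\frac{e_{ij}e_{ik}}{1+P_i}.$$
The sum over pairs is at most $C\sum_i\mathbb E[P_i^2/(1+P_i)]\le C\mathcal E$. Together with (11), this proves the proposition. $\blacksquare$

### Appendix III – Data and control signals

*Proof of Lemma 2.* Under silence, $e^{x-d}$ is a nonnegative martingale with mean one. The maximal inequality gives the first claim.

With one transmitter, Lemma 1 shows that $f_{b_+}(d)$ plus the energy spent is a nonnegative supermartingale until $d<x_*$. This stage therefore has expected energy at most $f_{b_+}(x)$. It ends almost surely, since each of its slots uses energy at least one. In the second stage, a random walk with i.i.d. steps distributed as $\Delta_1$ must climb at most $x_*$. Its mean step is a positive divergence, so the expected number of steps is bounded by a constant. $\blacksquare$

*Proof of Lemma 3.* (a) The receiver keeps a guess, initially $0$. In slot $i$ the sensor sends energy $4i$ if the guess is wrong, and is silent otherwise. The receiver flips its guess if $|Y_i|^2>i$. The guess is correct after slot $i$ whenever $|Z_i|^2<i$. The error probability is thus at most $e^{-i}$, and the expected energy is at most $\sum_{i\ge1}4ie^{-(i-1)}$.

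(b) Reserve one bit for each candidate, in the order $0,1,-1,2,-2,\dots$. The sensor answers "no" until it reaches $z$, answers "yes", and is then silent. The receiver takes the first "yes", or $0$ if there is none.

(c) Give each message its own test with threshold $\log n$, truncated to a common large length. The sensor transmits only in the test of its message, which accepts with probability as close to one as desired. The expected number of other accepting tests is at most one. For each accepting test, the sensor then sends one bit by (a), saying whether it is the right one. $\blacksquare$

*Proof of Lemma 4.* Use $T=\lceil C_2h\rceil$ slots, with $C_2$ a large constant, and the threshold $h'=h+\log T$. In slot $i=0,\dots,T-1$, each of the $k$ sensors sends energy $e^{-h}(1.1)^i$. As soon as $|Y|^2>h'$, the alarm is detected and transmission ends. If $k=0$, the error probability is at most $Te^{-h'}=e^{-h}$.

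In a slot with total energy $A$, we have $\mathbb E|Y|^2=1+A$ and $\mathbb E|Y|^4\le2(1+A)^2$. By the Paley–Zygmund inequality, every slot with $A\ge2h'$ succeeds with probability at least $1/8$, independently of the past.

If $k\ge1$, this level is reached within $1+(h+\log(2h'))/\log1.1$ slots. For large $C_2$, at least $8h$ slots remain, so the miss probability is at most $(7/8)^{8h}\le e^{-h}$. The slots below this level use energy at most $22h'$. The later slots use expected energy at most
$$\max(2.2h',ke^{-h})\sum_{i\ge0}(1.1\cdot7/8)^i\le C(h+ke^{-h}).\qquad\blacksquare$$

### Appendix IV – Distortion and average energy of the uniform protocol

Put $H_j=U-L_j$. These variables are i.i.d. uniform on $[0,a]$ and independent of $U$. The protocol makes at most $2n$ alarm decisions. Given the sources, the probability that any of them is wrong is at most $2ne^{-10R}$.

**Distortion.** Suppose all alarm decisions are correct. The scan then cannot pass the highest occupied cell, and it cannot stop at a $u$ above $\min_jL_j+a$. Hence
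$$-\min_jH_j-w\le\hat U-U\le a-\max_jH_j .$$
This also holds when all cells are passed, since then $\max_jL_j<-\sqrt3\le U$.

Both $\min_jH_j$ and $a-\max_jH_j$ have second moment $2a^2/((m+1)(m+2))\le D/6$. The squared error never exceeds $12$. The distortion is therefore at most
$$D/2+2w^2+24ne^{-10R}\le D .$$

**Energy.** If $m\ge2$, then $m\le24\sigma e^R$. A sensor can transmit only if $H_j\le2\sqrt3$ or $a-H_j\le2\sqrt3$. The number $\kappa$ of such sensors thus satisfies
$$\mathbb E\kappa\le\min(m,2m/\sigma)\le48e^R .$$

Let $k$ be the number of occupants of the highest occupied cell, with $k=0$ if no cell is occupied. If $m=1$, then $k\le1$. If $m\ge2$, counting the sensors within $w$ of the smallest $H_j$ gives
$$\mathbb E(k-1)_+\le m(m-1)\int_0^a\frac wa\Big(1-\frac ya\Big)^{m-2}\frac{dy}a=\frac{mw}a\le\frac{24}{R^2}. \tag{13}$$

Consider first the phases that begin before any wrong alarm decision.

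- *Data phases.* Only the highest occupied cell uses energy. If $k=1$, the cost is at most $F(x)+C\log\log x$ by Lemma 2. If $k\ge2$, it is at most $kR^2$, which contributes at most $48$ by (13).
- *Objections.* An objector exists only if $u>U$, in which case the cell is empty. Given the sources, the expected number of empty cells that accept is at most $ne^{-x}=1/R$. The cost is at most $C(h+e^{-h}\mathbb E\kappa)/R\le C$.
- *Retransmissions.* Energy is used only if the test in the highest occupied cell fails to accept. If $k=1$, this has probability at most $C/R$, by Markov's inequality and the choice of the time limit. Also $P(k\ge2)\le24/R^2$. The cost is at most $Ch/R+Ce^{-h}\mathbb E\kappa\le C$.

After a wrong alarm decision, the expected remaining energy is at most $CnR^2(1+\kappa)$. This contributes at most $Cn^2R^2e^{-9R}\le C$. Since $x\le R+3\log R+1$,
$$\mathcal E\le R+4\log R+C(\log\log R)^2\le R+5\log R .$$

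**The floor.** Given all $M$ observations, $U$ is uniform on the interval
$$[\max_jL_j,\ \min_jL_j+a]\cap[-\sqrt3,\sqrt3].$$
With probability $\frac12(1-\frac1{2M})^M\ge\frac14$, we have $U\ge0$ and $\min_jH_j\ge a/(2M)$. The interval then has length at least $\sqrt3\min(1,\sigma/M)$. Every estimate thus has distortion at least $\min(1,\sigma^2/M^2)/16$. Taking $D_0<1/16$ completes the proof of Theorem 4. $\blacksquare$

### Appendix V – Distortion and average energy of the Gaussian protocol

In this appendix $c$ and $C$ do not depend on $C_1$. We define $B_l$ at every level, as if the scan never stopped.

**Parameters.** Since $m\ge50$, we have $t\ge2$. The bounds $e^{-t^2}\le\bar\Phi(t)\le e^{-t^2/2}$ then give $\log m\le t^2\le2\log m$. From $q>50n$ and $q\le M$ we get
$$\min\{\log(eM/q),\,q/2\}\le\log m\le q .$$
Consequently,
$$w^2/n\le2D/C_1,\qquad w^2\ge D/2,\qquad L\le CD^{-3/2}. \tag{14}$$

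The normal hazard rate is increasing, and lies between $z$ and $z+1$ at each $z\ge0$. Hence
$$(\log\lambda)'(s)\ge\tfrac12\quad(s\le2),\qquad(\log\lambda)'(s)\le2\quad(s\ge-1),\qquad\lambda(0)=1. \tag{15}$$
The function $p$ in (3) is increasing. On $[-1,2]$ we have $e^{-2}\le\lambda\le e^4$ and $\lambda/m\le\bar\Phi(1)<\frac12$. Differentiating the binomial expectation and keeping its first term gives
$$p'(s)\ge\lambda'(s)\,(1-\lambda(s)/m)^{m-1}\,(e^{-1/2}-e^{-1})\ge c,\qquad-1\le s\le2. \tag{16}$$

**Stopping.** If $s_l<-1$, then (16) and Hoeffding's inequality give $P(B_l\ge p(0)\mid U)\le e^{-cn}$.

Now let $s\ge1$, and put $\beta=1-p(0)\ge c$. By (16), $1-p(s)\le\beta-c$. Also $1-p(s)\le\mathbb E\frac1{1+k}\le1/\lambda(s)$. The binary divergence of $\beta$ from $1-p(s)$ is therefore at least
$$\max\{c,\ \beta\log\lambda(s)-\log2\}\ge c\log\lambda(s).$$
The Chernoff bound and (15) give
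$$P(B_l<p(0)\mid U)\le\lambda(s_l)^{-cn}\le e^{-cn/2}\qquad\text{if }s_l\ge1. \tag{17}$$

**Distortion.** Let $|U|\le1/D$. Then $s_0<0$ and $s_L\ge2$, and $s_l$ increases in unit steps. Except with probability $CLe^{-cn}$, the scan stops at one of at most three levels with $s_l\in[-1,2)$.

At such a level, (16) gives $|\hat s-s_l|\le C|B_l-p(s_l)|$. The squared error is then at most the sum of $Cw^2(B_l-p(s_l))^2$ over these levels, whose mean is at most $Cw^2/n$. On the exceptional event it is at most $4/D^2$. By (14), the total distortion is at most
$$CD/C_1+CD^{-7/2}e^{-cn}+12D^2 .$$
Since $n\ge C_1R$, this is at most $D$ for large $C_1$.

**Energy.** Given $U$, the energy that level $l$ would use has mean $n\lambda(s_l)$. If $\lambda(s_l)\ge1$, its second moment is at most $3n^2\lambda(s_l)^2$.

- The levels with $s_l<2$ contribute at most $Cn$, because their means are dominated by a geometric series, by (15).
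- Level $0$, when $s_0\ge2$, contributes at most $n\,\mathbb Ee^{2s_0}=n\exp(2/w^2-2u_0/w)\le n$.
- A level $l\ge1$ with $s_l\ge2$ is reached only if $B_{l-1}<p(0)$. By Cauchy–Schwarz, (15) and (17), it contributes at most $Cn\,\lambda(s_{l-1})^{1-cn}\le Cne^{-cn/2}$. By (14), these contributions sum to at most $Cn$ for large $C_1$.

Thus $\mathcal E\le Cn$, which completes the proof of Theorem 5. $\blacksquare$
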